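# WEAK CONVERGENCE THEOREMS WITH SHARP CONTROL CONDITIONS FOR EQUILIBRIUM PROBLEMS AND NONSPREADING MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two extragradient iterations for a common solution of a monotone equilibrium problem, a monotone $k$-Lipschitz variational inequality and the fixed point problem of a nonspreading mapping. For arbitrary weights $\alpha_n\in[0,1]$ and step sizes $0<\lambda_n\le b<1/k$, we ask when weak convergence holds for all problems having a common solution and all resolvent parameters $r_n\ge r>0$. For the second iteration we give an explicit necessary and sufficient condition. For the first we give necessary conditions, which are also sufficient unless $\alpha_n$ and $\lambda_n$ are small together on arbitrarily long blocks of indices. The proofs of necessity use unbounded sequences $\{r_n\}$.

**Key Words and Phrases:** Nonspreading mappings, equilibrium problems, variational inequalities, extragradient method, control conditions, weak convergence.

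**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Given $f:C\times C\to\mathbb R$, $A:C\to H$ and $S:C\to C$, we write
$$EP(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
and $F(S)=\{x\in C:Sx=x\}$. The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The mapping $S$ is *nonspreading* [15] if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|Sy-x\|^2\qquad(x,y\in C).$$
Such a mapping need not be continuous. We look for a point of $\Omega=F(S)\cap VI(C,A)\cap EP(f)$, where $A$ is monotone and $k$-Lipschitz.

For nonexpansive $S$, Nadezhkina and Takahashi [18] combined the extragradient method [16] with a fixed point iteration. Tada and Takahashi [22] treated equilibrium problems, and Jaiboon, Kumam and Humphries [13] treated all three problems together. For nonspreading $S$, Dhompongsa, Takahashi and Yingtaweesittikul [8] took $x_1\in C$, defined $u_n,y_n,v_n\in C$ by
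$$\begin{cases}f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ v_n=P_C(u_n-\lambda_nAy_n),\end{cases}\tag{1.1}$$
and studied the two iterations
$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)v_n,\tag{1.2}$$
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sv_n.\tag{1.3}$$
They proved weak convergence to a point of $\Omega$ when
$$0<c\le\alpha_n\le d<1,\qquad 0<a\le\lambda_n\le b<1/k,\qquad r_n\ge r>0.\tag{1.4}$$

Related work has mainly enlarged the classes of operators; see, for example, [14, 17, 24]. Weaker control conditions are classical for a single operator: $\sum\alpha_n(1-\alpha_n)=\infty$ suffices for Mann's iteration of a nonexpansive mapping [21], and $\sum r_n^2=\infty$ suffices for the proximal point method [6]. For nonspreading mappings the usual assumption is $\liminf\alpha_n(1-\alpha_n)>0$ [12]. Sharp parameter conditions for a different, viscosity-type iteration appear in [25]. To our knowledge, the exact conditions for (1.2) and (1.3) have not been determined.

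In this paper we discard the bounds $a,c,d$ and assume only
$$0\le\alpha_n\le1,\qquad0<\lambda_n\le b<1/k,\qquad r_n\ge r>0.\tag{1.5}$$
Put $\beta_n=1-\alpha_n$ and $t_n=\beta_n\lambda_n$. By an *interval* of indices we mean a finite set of consecutive positive integers. Consider the following conditions, all of which follow from (1.4).

**(C1)** $\sum t_n=\infty$, and there is $M>0$ such that
$$\sum_{n\in J}t_n\le M\Big(1+\sum_{n\in J}t_n\lambda_n\Big)\quad\text{for every interval }J.$$

**(C2)** $\sum\alpha_n=\infty$, and for some $L\in\mathbb N$,
$$\liminf_{n\to\infty}\,(\beta_n+\alpha_{n-1}+\dots+\alpha_{n-L})>0.$$

**(C3)** For some $L\in\mathbb N$, $\ \liminf_{n\to\infty}\sum_{l=0}^L(\alpha_{n+l}+\lambda_{n+l})>0$.

We show that (1.2) converges weakly to a point of $\Omega$ under (C1)–(C3), and that (1.3) does so under (C1) alone. Conversely, if (C1) fails, then both iterations fail for some problem and some $r_n\ge r$. If (C2) fails, the same is true of (1.2). Thus (C1) is the exact condition for (1.3), and (C1) with (C2) is the exact condition for (1.2) whenever (C3) holds. Condition (C3) is automatic if either $\{\alpha_n\}$ or $\{\lambda_n\}$ is bounded away from zero. No monotonicity or regularity of the sequences is assumed. It turns out that $\sum\alpha_n(1-\alpha_n)=\infty$ is neither necessary nor sufficient for (1.2).

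Necessity refers to a theorem that, like those of [8], covers all $r_n\ge r$. We do not claim it for one prescribed sequence $\{r_n\}$. We also leave open whether (C1) and (C2) suffice for (1.2) when (C3) fails.

Some of the tools have earlier sources. Condition (C3) is a form of intermittent control [2]. Following a weak cluster point until a missing operator acts again is an idea from the theory of unrestricted products [9]. One of our examples uses a slowly traversed curve on the unit sphere, as do those of [3, 10, 11], and iterates are compared with such curves in the manner of almost-orbits [20].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A *weak cluster point of $\{x_n\}$ along* $E\subset\mathbb N$ is the weak limit of a subsequence with indices in $E$. The letter $K$ denotes a constant, independent of the running indices, whose value may change. We use the identity
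$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2\tag{2.1}$$
and the following property of the metric projection:
$$\langle x-P_Cx,P_Cx-z\rangle\ge0\qquad(x\in H,\ z\in C).\tag{2.2}$$
Bifunctions are subject to the usual conditions, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([4, 7]). *Let $f$ satisfy (A1)–(A4). For $\rho>0$ and $x\in H$ there is exactly one $u=T_\rho x\in C$ with $f(u,y)+\frac1\rho\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Moreover,*
$$EP(f)=\{w\in C:f(z,w)\le0\ \ \forall z\in C\},$$
*and this set is closed and convex.*

The last assertion also applies to $VI(C,A)$, through the bifunction $\langle Ax,y-x\rangle$.

**Lemma 2.2** ([19, 23]). *Let $\Omega$ be nonempty, closed and convex. Suppose that $\{\|x_n-z\|\}$ is nonincreasing for every $z\in\Omega$ and that all weak cluster points of $\{x_n\}$ lie in $\Omega$. Then $x_n\rightharpoonup p\in\Omega$, and $P_\Omega x_n\to p$.*

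**Lemma 2.3.** *Let $G\subset H\times H$ be a nonempty monotone set whose second components are bounded. Let $V$ be a bounded linear operator with $V^*=-V$. Then there is $f:H\times H\to\mathbb R$ satisfying (A1)–(A4) such that*
$$f(x,y)\ge\langle g+Vx,y-x\rangle\qquad((x,g)\in G,\ y\in H).$$

*Proof.* A monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is surjective [5, Chapter II]. Applying these facts to $G^{-1}$, we get a maximal monotone $B\supset G$ with bounded range and domain $H$. Put $f(x,y)=\max_{g\in Bx}\langle g+Vx,y-x\rangle$. Then (A1), (A2) and (A4) are immediate. Condition (A3) holds because the range of $B$ is bounded and its graph is sequentially strong–weak closed. $\square$

**Lemma 2.4.** *If $c_n,\rho_n\ge0$ and $\sum c_n\rho_n^2<\infty$, there is $E\subset\mathbb N$ such that $\sum_{n\notin E}c_n<\infty$ and $\rho_n\to0$ along $E$.*

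*Proof.* Choose positive $\eta_n\to0$ with $\sum c_n\rho_n^2/\eta_n^2<\infty$, and let $E=\{n:\rho_n\le\eta_n\}$. $\square$

Part (1) of the next lemma is known [12, 15]. Part (3) may be compared with Bae's asymptotic regularity theorem [1], which concerns exact orbits and an inequality without squares.

**Lemma 2.5.** *Let $S:C\to C$ be nonspreading with $F(S)\ne\emptyset$.*

1. *$F(S)$ is closed and convex, and $\|Sx-z\|\le\|x-z\|$ for $x\in C$, $z\in F(S)$. If $z_j\rightharpoonup w$ and $z_j-Sz_j\to0$, then $w\in F(S)$.*
2. *$\|y-Sy\|\le4(\|x-Sx\|+\|x-y\|)$ for all $x,y\in C$.*
3. *If $\{z_j\}\subset C$ is bounded and $\min\{\|z_j-Sz_{j-1}\|,\|z_j-Sz_j\|\}\to0$, then $z_j-Sz_j\to0$.*

*Proof.* (2) Put $\eta=\|x-Sx\|+\|x-y\|$ and $q=\|Sx-Sy\|$. Then $2q^2\le\eta^2+(q+\eta)^2$, so $q\le3\eta$. Hence $\|y-Sy\|\le\eta+q\le4\eta$.

(3) Suppose the conclusion fails. By a diagonal argument there are $j_i\to\infty$ such that the limits
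$$\gamma_l=\lim_i\|z_{j_i-l}-Sz_{j_i-l}\|,\qquad\delta(l,l')=\lim_i\|Sz_{j_i-l}-Sz_{j_i-l'}\|^2$$
exist for all $l,l'\ge0$, and $\gamma_0>0$.

If $\gamma_l>0$, the hypothesis gives
$$z_{j_i-l}-Sz_{j_i-l-1}\to0.$$
It follows that $\gamma_{l+1}>0$, for otherwise $z_{j_i-l}-z_{j_i-l-1}\to0$, and (2) would give $\gamma_l=0$. By induction, the displayed relation holds for all $l$. Since $S$ is nonspreading,
$$2\delta(l,l')\le\delta(l,l'+1)+\delta(l+1,l').$$
Therefore $s(h)=\sup_l\delta(l,l+h)$ satisfies $s(0)=0$ and $2s(h)\le s(h+1)+s(h-1)$ for $h\ge1$. This gives $s(h)\ge hs(1)$. As $s$ is bounded, $s(1)=0$. Then $\gamma_0^2=\delta(0,1)=0$, a contradiction. $\square$

In the rest of this section, $f$ satisfies (A1)–(A4), $A$ is monotone and $k$-Lipschitz, $S$ is nonspreading, $\Omega\ne\emptyset$, and (1.5) holds. We put
$$D_n^2=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-v_n\|^2.$$
The next lemma is the standard extragradient estimate (see [18]), written for a point $z$ that need not be a solution.

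**Lemma 2.6.** *Let $\{x_n\}\subset C$ and define $u_n,y_n,v_n$ by (1.1). For every $z\in C$,*
$$\|v_n-z\|^2\le\|x_n-z\|^2-(1-bk)D_n^2-2r_nf(z,u_n)-2\lambda_n\langle Az,y_n-z\rangle.\tag{2.3}$$
*Suppose that $x_{n_i}\rightharpoonup w$. If $D_{n_i}\to0$, then $w\in EP(f)$. If $D_{n_i}/\lambda_{n_i}\to0$, then $w\in VI(C,A)\cap EP(f)$.*

*Proof.* We omit the index $n$ on vectors. By (1.1) and (A2),
$$r_nf(z,u)\le\langle x-u,u-z\rangle.\tag{2.4}$$
Put $e=u-\lambda_nAy-v$. By (2.2), $\langle e,v-z\rangle\ge0$ and
$$\begin{aligned}\langle e,v-y\rangle&=\langle u-\lambda_nAu-y,v-y\rangle+\lambda_n\langle Au-Ay,v-y\rangle-\|v-y\|^2\\&\le bk\|u-y\|\|v-y\|-\|v-y\|^2.\end{aligned}$$
Subtracting, and using the monotonicity of $A$, we obtain
$$\lambda_n\langle Az,y-z\rangle\le\langle u-v,y-z\rangle+bk\|u-y\|\|v-y\|-\|v-y\|^2.\tag{2.5}$$
Now (2.3) follows from (2.4), (2.5) and the identities
$$\|x-z\|^2-\|u-z\|^2=\|x-u\|^2+2\langle x-u,u-z\rangle,$$
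$$\|u-z\|^2-\|v-z\|^2=\|u-y\|^2-\|v-y\|^2+2\langle u-v,y-z\rangle.$$

If $D_{n_i}\to0$, then $u_{n_i}\rightharpoonup w$ and $y_{n_i}\rightharpoonup w$. By (2.4), (A4) and $r_n\ge r$, we get $f(z,w)\le0$ for all $z\in C$. If $D_{n_i}/\lambda_{n_i}\to0$, then (2.5) also gives $\langle Az,w-z\rangle\le0$ for all $z\in C$. Lemma 2.1 completes the proof. $\square$

**Lemma 2.7.** *Let $\{x_n\}$ be generated by (1.2) or (1.3). Put $\theta_n=\|Sx_n-v_n\|$ in the first case and $\theta_n=\|x_n-Sv_n\|$ in the second. Then $\{\|x_n-z\|\}$ is nonincreasing for $z\in\Omega$, the sequences $x_n,u_n,y_n,v_n,Sx_n,Sv_n$ are bounded, and*
$$\sum\beta_n(D_n^2+\alpha_n\theta_n^2)<\infty.\tag{2.6}$$
*Moreover, with $K$ depending on $z$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+K\beta_n\qquad(z\in F(S)),\tag{2.7}$$
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2t_n\langle Az,z-y_n\rangle\qquad(z\in F(S)\cap EP(f)).\tag{2.8}$$
*If (C1) holds, there is an infinite set $N_A$ such that $\sum_{n\notin N_A}t_n\lambda_n<\infty$ and all weak cluster points of $\{x_n\}$ along $N_A$ lie in $VI(C,A)\cap EP(f)$.*

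*Proof.* For $z\in F(S)$, (2.1) and Lemma 2.5(1) give, in both cases,
$$\|x_{n+1}-z\|^2\le\alpha_n\|x_n-z\|^2+\beta_n\|v_n-z\|^2-\alpha_n\beta_n\theta_n^2.$$
Together with (2.3), this proves everything up to (2.8). For the last assertion, apply Lemma 2.4 to
$$\sum t_n\lambda_n(D_n/\lambda_n)^2=\sum\beta_nD_n^2<\infty$$
and use Lemma 2.6. The resulting set is infinite because (C1) implies $\sum t_n\lambda_n=\infty$. $\square$

The following lemma is the main step. On the intervals considered in it, the iterates may move a long way in norm, and no bound on the residual of the variational inequality is available. We show that their weak limits nevertheless cannot approach a solution.

**Lemma 2.8.** *Let $\{x_n\}$ be generated by (1.2) or (1.3), and assume (C1). Let $n_i\le m_i$ and $n_i\to\infty$. Suppose that*
$$\sum_{n_i\le s<m_i}t_s\lambda_s\to0,\qquad x_{n_i}\rightharpoonup w,\qquad x_{m_i}\rightharpoonup p\in\Omega,$$
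*and that all weak cluster points along $\bigcup_i[n_i,m_i]$ lie in $F(S)$. Then $w=p$.*

*Proof.* Limits in $i$ are taken along a fixed free ultrafilter. A *selection* is a sequence of indices $j=(j_i)$ with $n_i\le j_i\le m_i$. Selections are ordered termwise. Let $x(j)$ be the weak limit of $x_{j_i}$. The iterates lie in a bounded separable set, so $x(j)$ is also the weak limit of a subsequence, with $i$ in any prescribed member of the ultrafilter. In particular, $x(j)\in F(S)$.

Put $\sigma=\lim_n\|x_n-p\|$ and $\Phi(j)=\|x(j)-p\|^2$. Expanding the square gives
$$\lim_i\|x_{j_i}-z\|^2=\sigma^2-\Phi(j)+\|x(j)-z\|^2\qquad(z\in H).\tag{2.9}$$
By (2.6) and Lemma 2.4, there is a set $E$ such that $D_n\to0$ along $E$ and $\sum_{n\notin E}\beta_n<\infty$. Call a selection $j$ *good* if $j_i\in E\cup\{m_i\}$ for all $i$. By Lemma 2.6, $x(j)\in F(S)\cap EP(f)$ for good $j$.

We claim that there is a constant $K_1$ such that, for good $j\le l$ and $h>0$,
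$$\lim_i\sum_{j_i\le s<l_i}t_s\le h\quad\Longrightarrow\quad\Phi(l)\ge\Phi(j)-4K_1^2h^2.\tag{2.10}$$
Let $\Delta$ be the supremum of $\|x(j')-x(j)\|$ over good $j'$ with $j\le j'\le l$. Take good selections $j\le j'\le j''\le l$, put $z=x(j')$, and sum (2.8) over $j'_i\le s<j''_i$. The indices outside $E$ contribute $o(1)$. For the others, $y_s$ may be replaced by $x_s$ with total error $o(1)$.

Let $s^*_i$ maximize $\langle Az,z-x_s\rangle$ over $s\in\{j'_i\}\cup(E\cap[j'_i,j''_i))$. Then $s^*$ is a good selection between $j$ and $l$, so $\|z-x(s^*)\|\le2\Delta$. Hence
$$\lim_i\|x_{j''_i}-z\|^2\le\lim_i\|x_{j'_i}-z\|^2+4h\Delta\|Az\|.$$
Since $A$ is bounded on bounded sets, (2.9) turns this into
$$\Phi(j'')\ge\Phi(j')+\|x(j'')-x(j')\|^2-K_1h\Delta,$$
where $K_1$ does not depend on the selections. Choose $j'$ with $\|x(j')-x(j)\|\ge\Delta/2$, and apply the last inequality to the pairs $(j,j')$ and $(j',l)$. We get
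$$\Phi(l)\ge\Phi(j)+\Delta^2/4-2K_1h\Delta\ge\Phi(j)-4K_1^2h^2,$$
which proves (2.10).

By (C1), $\sum_{n_i\le s<m_i}t_s<2M$ for large $i$. The largest term of this sum tends to zero, because $t_s^2\le t_s\lambda_s$. Fix $N\in\mathbb N$ and put $h=2M/N$. For $q=0,\dots,N$, let $j^q_i$ be the least $j\in E\cap[n_i,m_i)$ with $\sum_{n_i\le s<j}t_s\ge qh$, or $m_i$ if there is no such $j$. These selections are good and nondecreasing in $q$, and $j^N_i=m_i$ for large $i$.

By minimality and $\sum_{s\notin E}t_s<\infty$, the sum of the $t_s$ over $[j^q_i,j^{q+1}_i)$ is at most $h+o(1)$. Since $\Phi(j^N)=0$, (2.10) gives
$$\Phi(j^0)\le16K_1^2M^2/N.$$
The selection $j^0$ does not depend on $N$, so $x(j^0)=p$.

Finally, $[n_i,j^0_i)$ does not meet $E$. Summing (2.7) with $z=w$ over this interval and using (2.9), we obtain $\sigma^2+\|p-w\|^2\le\sigma^2-\|p-w\|^2$. Thus $w=p$. $\square$

## 3. Main results

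We first prove convergence of the two iterations, and then the necessity of (C1) and (C2).

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:C\to H$ be monotone and $k$-Lipschitz, and let $S:C\to C$ be nonspreading. Suppose that $\Omega=F(S)\cap VI(C,A)\cap EP(f)\neq\emptyset$. Let $x_1\in C$ and*
$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)v_n,$$
*where $v_n$ is given by (1.1) and the parameters satisfy (1.5), (C1), (C2) and (C3). Then $x_n\rightharpoonup p\in\Omega$, where $p=\lim_nP_\Omega x_n$.*

*Proof.* Put $g_n=x_n-Sx_n$ and $P=\{n:\alpha_n>1/2\}$. Since $\|x_n-v_n\|\le2D_n$, (2.6) gives
$$\sum\alpha_n\beta_n\|g_n\|^2<\infty,\qquad\|x_{n+1}-x_n\|\le\alpha_n\|g_n\|+o(1).\tag{3.1}$$
In particular, $x_{n+1}-x_n\to0$ along the complement of $P$.

We first show that $g_n\to0$ along $P$. We may assume that $P=\{\pi_1<\pi_2<\cdots\}$ is infinite. Put $z_j=x_{\pi_j}$. By (2.6),
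$$\|x_{\pi_j+1}-Sz_j\|=\beta_{\pi_j}\theta_{\pi_j}\to0.$$
Let $L$ be as in (C2). Along those $j$ with $\pi_j-\pi_{j-1}\le L$, we therefore have $z_j-Sz_{j-1}\to0$.

For the other $j$, put $n=\pi_j$. Then $n-1,\dots,n-L\notin P$. By (C2), there is $\varepsilon>0$ such that, for large $n$, either $\beta_n\ge\varepsilon$ or $\alpha_{n-l}\ge\varepsilon$ for some $1\le l\le L$. In the first case, (3.1) gives $g_n\to0$. In the second, it gives $g_{n-l}\to0$ and $x_n-x_{n-l}\to0$, so $g_n\to0$ by Lemma 2.5(2).

Thus Lemma 2.5(3) applies, and $g_n\to0$ along $P$. It follows from (3.1) that
$$x_{n+1}-x_n\to0.\tag{3.2}$$

Next, apply Lemma 2.4 to $\sum_{n\notin P}\alpha_n\|g_n\|^2<\infty$ and adjoin $P$ to the resulting set. We obtain a set $N_S$ such that $g_n\to0$ along $N_S$ and $\sum_{n\notin N_S}\alpha_n<\infty$. It is infinite by (C2).

Let $N_A$ be as in Lemma 2.7, and now let $L$ be as in (C3). Denote by $N_S'$ and $N_A'$ the sets of indices within distance $L$ of $N_S$ and $N_A$, respectively. By (3.2), weak cluster points along $N'_S$ lie in $F(S)$, and those along $N'_A$ lie in $VI(C,A)\cap EP(f)$.

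Along the complement of $N_S\cup N_A$ we have $\alpha_n\to0$ and $\beta_n\lambda_n^2\to0$, hence $\alpha_n+\lambda_n\to0$. By (C3), $N'_S\cup N'_A$ contains all large integers.

Let $x_{n_i}\rightharpoonup w$. We show that $w\in\Omega$. Passing to a subsequence, we may assume that one of three cases holds for all $i$.

*Case 1: $n_i\in N'_S\cap N'_A$.* Then $w\in\Omega$ at once.

*Case 2: $n_i\notin N'_A$.* Let $m_i$ be the first element of $N'_A$ after $n_i$. We may assume that $x_{m_i}\rightharpoonup p$. For large $i$, $[n_i,m_i)\subset N'_S$. By (3.2), $x_{m_i-1}\rightharpoonup p$ as well, so $p\in\Omega$. Also $\sum_{n_i\le s<m_i}t_s\lambda_s\to0$. Lemma 2.8 gives $w=p$.

*Case 3: $n_i\notin N'_S$.* Let $m_i$ be the first element of $N'_S$ after $n_i$, and assume that $x_{m_i}\rightharpoonup p$. For large $i$, $[n_i,m_i)\subset N'_A$. Hence $w\in VI(C,A)\cap EP(f)$ and, as before, $p\in\Omega$. By (2.3), $\|v_s-w\|\le\|x_s-w\|$, so
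$$\|x_{s+1}-w\|^2\le\|x_s-w\|^2+K\alpha_s.$$
Since $\sum_{n_i\le s<m_i}\alpha_s\to0$, we obtain, with $\sigma=\lim_n\|x_n-p\|$,
$$\sigma^2+\|w-p\|^2=\lim_i\|x_{m_i}-w\|^2\le\lim_i\|x_{n_i}-w\|^2=\sigma^2-\|w-p\|^2.$$
Thus $w=p$.

All weak cluster points lie in $\Omega$, and Lemma 2.2 completes the proof. $\square$

For the second iteration, (C2) and (C3) are not needed.

**Theorem 3.2.** *Let $H,C,f,A,S$ and $\Omega\neq\emptyset$ be as in Theorem 3.1. Let $x_1\in C$ and*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sv_n,$$
*where $v_n$ is given by (1.1) and the parameters satisfy (1.5) and (C1). Then $x_n\rightharpoonup p\in\Omega$, where $p=\lim_nP_\Omega x_n$.*

*Proof.* By (2.6) and Lemma 2.4, there is a set $E$ such that $\sum_{n\notin E}\beta_n<\infty$ and $D_n^2+\alpha_n\theta_n^2\to0$ along $E$. By (C1), $\sum\beta_n=\infty$, so $E=\{\pi_1<\pi_2<\cdots\}$ is infinite. Put $z_j=v_{\pi_j}$. Then
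$$z_j-x_{\pi_j}\to0,\qquad\|x_{\pi_j+1}-Sz_j\|=\alpha_{\pi_j}\theta_{\pi_j}\to0.$$
Since $\|x_{n+1}-x_n\|\le K\beta_n$, we also have
$$\max\{\|x_n-x_{\pi_j}\|:\pi_{j-1}<n\le\pi_j\}\to0.$$
Hence $z_j-Sz_{j-1}\to0$, and Lemma 2.5(3) gives $z_j-Sz_j\to0$. Every weak cluster point of $\{x_n\}$ is one of $\{z_j\}$, and so lies in $F(S)$.

Let $x_{n_i}\rightharpoonup w$, and let $m_i$ be the least element of $N_A$ with $m_i\ge n_i$. We may assume that $x_{m_i}\rightharpoonup p$. Then $p\in\Omega$, and Lemma 2.8 gives $w=p$. The conclusion follows from Lemma 2.2. $\square$

**Remark 3.3.** Parts (2) and (3) of Lemma 2.5 were used only to prove that $g_n\to0$ along $P$ and that $z_j-Sz_j\to0$. These facts follow directly from (2.6) if $\limsup\alpha_n<1$ in Theorem 3.1 and $\liminf\alpha_n>0$ in Theorem 3.2. Under these restrictions, the theorems hold for every $S$ with the properties in Lemma 2.5(1). This includes nonexpansive and generalized hybrid mappings [14].

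We now turn to the converse.

**Theorem 3.4.** *Let $k,r>0$, $\alpha_n\in[0,1]$ and $0<\lambda_n\le b<1/k$.*

1. *If (C1) fails, there are data as in Theorem 3.1, with $C=H$ and $S=I$, a point $x_1$ and parameters $r_n\ge r$ such that neither (1.2) nor (1.3) converges weakly to a point of $\Omega$.*
2. *If (C2) fails, there are data as in Theorem 3.1, with $C=H$ and $A=0$, a point $x_1$ and parameters $r_n\ge r$ such that (1.2) does not converge weakly to a point of $\Omega$.*

*Proof.* When $S=I$ the two iterations coincide, so we consider only (1.2).

*Step 1: the two series.* Take $H=\mathbb R$, $f=0$ and $x_1=1$. If $\sum t_n<\infty$, let $S=I$ and $Ax=kx$. Then $x_{n+1}=(1-kt_n(1-k\lambda_n))x_n$. If $\sum\alpha_n<\infty$, let $Sx=x/2$ and $A=0$. Then $x_{n+1}=(1-\alpha_n/2)x_n$. In both cases $\Omega=\{0\}$ and $\lim x_n>0$.

It remains to treat the second halves of (C1) and (C2).

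*Step 2: a comparison estimate.* Let $C=H$ and $x_1=X_1$. Suppose that $X_n,X'_n,a_n\in H$ satisfy
$$f(X_n,y)\ge\langle a_n,y-X_n\rangle\quad(y\in H),\qquad\|Sx_n-X_n'\|\le\|x_n-X_n\|.$$
Put
$$W_n=r_na_n+\lambda_nAX_n,\qquad Q_n=r_n^2\|a_n\|^2+\lambda_n^2\|AX_n\|^2,$$
$$R_n=\|X_{n+1}-\alpha_nX'_n-\beta_n(X_n-W_n)\|.$$
By (2.3) with $z=X_n$,
$$\|v_n-X_n\|^2\le\|x_n-X_n\|^2-(1-bk)D_n^2-2\langle W_n,v_n-X_n\rangle+5D_n\sqrt{Q_n}.$$
Since $\|W_n\|^2\le2Q_n$, it follows that
$$\|v_n-X_n+W_n\|^2\le\|x_n-X_n\|^2+K_0Q_n,\qquad K_0=\frac9{1-bk}.$$
By convexity of the squared norm,
$$\|x_{n+1}-X_{n+1}\|\le\big(\|x_n-X_n\|^2+K_0\beta_nQ_n\big)^{1/2}+R_n.$$
Induction gives
$$\|x_n-X_n\|\le\Big(K_0\sum_{j<n}\beta_jQ_j\Big)^{1/2}+\sum_{j<n}R_j.\tag{3.3}$$
In Steps 3 and 4, $\delta\in(0,1)$ is small, $\delta_m=2^{-m}\delta$, and $K$ does not depend on $\delta$ or $m$.

*Step 3: the second half of (C2).* Suppose that it fails for every $L$. Put $n_0=0$. We can choose integers $L_m\ge1/\delta_m$ and $n_m>n_{m-1}+L_m$ with
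$$\beta_{n_m}+\alpha_{n_m-1}+\dots+\alpha_{n_m-L_m}\le\delta_m.$$
Let $H$ have an orthonormal basis consisting of $e_0$ and $e_m,e'_m$ $(m\ge1)$. Put $q_m=(e_0+e_m')/\sqrt2$. The open balls $U_m$ of radius $1/2$ about the $q_m$ are disjoint.

Write $x^{[j]}=\max\{\langle x,e_j\rangle,0\}$ and define
$$Sx=\begin{cases}\displaystyle\sum_{j\ge1,\ j\ne m+1}x^{[j]}e_j+\big((x^{[m+1]})^2+\langle x,q_m\rangle^2\big)^{1/2}e_{m+1},&x\in U_m,\\[3mm]\displaystyle\sum_{j\ge1}x^{[j]}e_j,&x\notin\bigcup_mU_m.\end{cases}$$
Then $\|Sx\|\le\|x\|$, and $\langle x-Sx,e_j\rangle\le0$ for $j\ge1$. Hence $\langle x-Sx,Sy\rangle\le0$ for all $x,y$. Therefore
$$\begin{aligned}&\|Sx-y\|^2+\|Sy-x\|^2-2\|Sx-Sy\|^2\\&\quad=\|x\|^2-\|Sx\|^2+\|y\|^2-\|Sy\|^2-2\langle x-Sx,Sy\rangle-2\langle y-Sy,Sx\rangle\ge0,\end{aligned}$$
and $S$ is nonspreading. It fixes $0$ and each $e_m$, $m\ge1$. For $x\in U_m$ we have $\langle Sx,e_{m+1}\rangle\ge\langle x,q_m\rangle$, so
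$$\|Sx-e_{m+1}\|\le\|x-q_m\|\qquad(x\in U_m).\tag{3.4}$$

Put $\omega_m=\delta_m/(rn_m)$ and $Y_m(\varphi)=e_m\cos\varphi+q_m\sin\varphi$ for $0\le\varphi\le\pi/2$. Let $G$ consist of $(0,0)$ and all pairs $(Y_m(\varphi),-\omega_mY_m'(\varphi))$. In each pair the two components are orthogonal. Thus monotonicity of $G$ amounts to
$$\omega_m\langle Y_m'(\varphi),Y_l(\psi)\rangle+\omega_l\langle Y_l'(\psi),Y_m(\varphi)\rangle\ge0.$$
The left side is $0$ if $l=m$, and is $\frac12(\omega_m\cos\varphi\sin\psi+\omega_l\cos\psi\sin\varphi)$ otherwise. So $G$ is monotone. Take $f$ from Lemma 2.3 with $V=0$, and let $A=0$. Then $0\in\Omega$. With $x_1=e_1$, it follows that $\|x_n\|\le1$.

For $n_{m-1}<n\le n_m$, put $X_n=Y_m(\varphi_n)$ and $a_n=-\omega_mY_m'(\varphi_n)$, where
$$\varphi_n=\frac{\pi}{2L_m}\max\{n-n_m+L_m,0\}.$$
We define $r_n$ and $X'_n$ on three ranges.

- For $n_{m-1}<n<n_m-L_m$, take $r_n=r$ and $X'_n=X_n=e_m\in F(S)$. Then $R_n\le\delta_m/n_m$ and $Q_n\le\delta_m/n_m$.
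- For $n_m-L_m\le n<n_m$, take $r_n=\pi/(2L_m\omega_m)\ge r$ and $X_n'=X_n+Sx_n-x_n$. Then $Q_n\le K/L_m^2$, and Taylor's formula gives $R_n\le K/L_m^2+K\alpha_n$.
- For $n=n_m$, we have $X_n=q_m$ and $X_{n+1}=e_{m+1}$. Take $r_n=r$ and $X'_n=e_{m+1}$. By (3.4), this choice is allowed if $x_n\in U_m$. Then $Q_n\le\delta_m$ and $R_n\le3\beta_n\le3\delta_m$.

So the $m$-th block contributes at most $K\delta_m$ to each sum in (3.3). For small $\delta$, induction on $n$ gives $\|x_n-X_n\|\le K\sqrt\delta<1/4$, which in particular guarantees $x_{n_m}\in U_m$. Consequently
$$\langle x_{n_m},e_0\rangle>\frac1{\sqrt2}-\frac14>0.45,\qquad\langle x_{n_m+1},e_0\rangle<\frac14,$$
and $\{x_n\}$ does not converge weakly. This proves (2).

*Step 4: the second half of (C1).* Suppose that it fails for every $M$. Then, for all $N,T,\varepsilon>0$, there is an interval $J\subset(N,\infty)$ with
$$\sum_Jt_n\ge T,\qquad\sum_Jt_n\lambda_n\le\varepsilon.\tag{3.5}$$
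Indeed, suppose that this is false for some $N,T,\varepsilon$. Cut an arbitrary interval $J$ into its part in $[1,N]$, blocks with $T\le\sum t_n\le T+b$, and a remainder with $\sum t_n<T$. This gives $\sum_Jt_n\le Nb+T+(T+b)\varepsilon^{-1}\sum_Jt_n\lambda_n$, contrary to our assumption.

Put $n'_0=1$. For $m=1,2,\dots$ we make the following choices in order.

- Let $\varepsilon_m=\delta_m/\max\{1,\tau_1,\dots,\tau_{m-1}\}$.
- By (3.5), choose $J_m=[n_m,n'_m)$ with $n_m>n'_{m-1}$ such that
$$\tau_m:=\frac12\sum_{J_m}t_n\ge\frac1{\varepsilon_m\delta_m},\qquad\sum_{J_m}t_n\lambda_n\le\delta_m.$$
- Choose $\vartheta_m\in(0,1]$ so small that $\lambda_n/\vartheta_m\ge r$ on $J_m$, that $\sum_{j<m}\vartheta_m/\vartheta_j\le\delta_m$, and that $\omega_m:=\vartheta_m/\tau_m$ satisfies $rn_m\omega_m\le\delta_m$ and, for $m\ge2$, $\omega_m\le\omega_{m-1}$.

Put $r_n=\lambda_n/\vartheta_m$ on $J_m$, and $r_n=r$ for all other $n$.

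Let $H=L^2(\mathbb R)\oplus\ell^2$, and let $e_0,e'_m,\nu_m$ $(m\ge1)$ be orthonormal in $\ell^2$. Choose a smooth even function $\chi\ge0$ of $L^2$-norm one, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Put
$$Y(\varphi)=\chi(\cdot-\varphi),\qquad\Gamma(\varphi-\psi)=\langle Y(\varphi),Y(\psi)\rangle.$$
The function $\Gamma$ is smooth and even, vanishes outside $(-1,1)$, and has $\Gamma(0)=1$. It is nonincreasing on $[0,\infty)$, because $\chi$ is a positive superposition of indicators of symmetric intervals. The vectors $e_m=Y(2m-1)$, $m\ge1$, are orthonormal.

Put $\nu=\sum\varepsilon_m\nu_m$ and define bounded skew operators
$$Ax=\langle x,e_0\rangle\nu-\langle x,\nu\rangle e_0,$$
$$Vx=\sum_{m\ge1}\varepsilon_m\vartheta_m\big(\langle x,\nu_m\rangle(e_m+e'_m)-\langle x,e_m+e'_m\rangle\nu_m\big).$$
For small $\delta$ we have $\|A\|=\|\nu\|\le\delta\le k$.

For $\varphi\in[2m-2,2m]$, put $\xi=\xi(\varphi)=\Gamma(\varphi-2m+1)/\sqrt6$ and
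$$Z(\varphi)=Y(\varphi)+\xi\big((2-\sqrt6)e_m-e'_m+e_0\big),$$
$$X(\varphi)=Z(\varphi)+\xi\sum_{j<m}\frac{\vartheta_m}{\vartheta_j}e'_j+\frac{\xi'}{\varepsilon_m\tau_m}\nu_m.$$
At the endpoints, $\xi=\xi'=0$ and $X=Y$. Since $\langle X,e_m\rangle=2\xi$, $\langle X,e_m'\rangle=-\xi$ and $\langle X,e_j\rangle=0$ for $j\ge1$, $j\neq m$, we get
$$AX=\xi\nu-\frac{\xi'}{\tau_m}e_0,\qquad VX=\vartheta_m\Big(\frac{\xi'}{\tau_m}(e_m+e'_m)-\xi\sum_{j\le m}\varepsilon_j\nu_j\Big).\tag{3.6}$$

Let $\Lambda$ be the self-adjoint operator on $L^2(\mathbb R)$ that multiplies each $e_m$, $m\ge1$, by $\sqrt6/2$ and fixes their orthogonal complement. The $L^2$-component of $X(\varphi)$ is $\Lambda^{-1}Y(\varphi)$, and
$$\Lambda Y'=Y'+(3-\sqrt6)\xi'e_m.$$
Let $G$ consist of $(0,0)$ and the pairs $(X(\varphi),-\omega_m\Lambda Y'(\varphi))$, where $m\ge1$ and $\varphi\in[2m-2,2m]$. In each pair the components are orthogonal. For pairs with parameters $(m,\varphi)$ and $(l,\psi)$, $m\le l$, the product that defines monotonicity is
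$$\langle-\omega_mY'(\varphi)+\omega_lY'(\psi),Y(\varphi)-Y(\psi)\rangle=(\omega_m-\omega_l)\Gamma'(\varphi-\psi)\ge0.$$
So $G$ is monotone. Take $f$ from Lemma 2.3 for $G$ and $V$, and let $S=I$. Then $0\in\Omega$.

Put $\varphi_1=0$. Let $\varphi_{n+1}=\varphi_n+t_n/\tau_m$ for $n\in J_m$, and $\varphi_{n+1}=\varphi_n$ for all other $n$. Thus $\varphi_n$ runs from $2m-2$ to $2m$ as $n$ runs from $n_m$ to $n'_m$. For $n'_{m-1}\le n<n'_m$, set
$$X'_n=X_n=X(\varphi_n),\qquad a_n=-\omega_m\Lambda Y'(\varphi_n)+VX_n,$$
and take $x_1=X_1$.

For $n'_{m-1}\le n<n_m$, we have $X_{n+1}=X_n$ and $AX_n=VX_n=0$. Hence $R_n+Q_n\le Kr\omega_m\le K\delta_m/n_m$.

For $n\in J_m$, (3.6) gives $Q_n\le K\lambda_n^2$ and
$$\beta_nW_n=t_n\Big(\frac{a_n}{\vartheta_m}+AX_n\Big)=-\frac{t_n}{\tau_m}Z'(\varphi_n)+t_n\,\xi(\varphi_n)\sum_{j>m}\varepsilon_j\nu_j.$$
On $[2m-2,2m]$ we have $\|Z''\|\le K$ and $\|(X-Z)'\|\le K\delta_m$. Also $\sum_{j>m}\varepsilon_j\le\delta_m/\tau_m$. Therefore
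$$R_n=\|X_{n+1}-X_n+\beta_nW_n\|\le Kt_n^2+K\delta_mt_n/\tau_m.$$
Since $t_n^2\le t_n\lambda_n=\beta_n\lambda_n^2$, the $m$-th block again contributes at most $K\delta_m$ to each sum in (3.3). For small $\delta$, we conclude that $\|x_n-X_n\|<1/10$ for all $n$.

Now $\langle X_n,e_0\rangle=\xi(\varphi_n)$ vanishes at $n=n_m$. Its maximum over $J_m$ tends to $1/\sqrt6>0.4$, because the increments of $\varphi_n$ tend to zero. Hence $\{\langle x_n,e_0\rangle\}$ does not converge. This proves (1). $\square$

## 4. Applications

Fix $k,r>0$ and $b<1/k$, and let $\alpha_n\in[0,1]$ and $\lambda_n\in(0,b]$. Call the pair $(\{\alpha_n\},\{\lambda_n\})$ *admissible* for an iteration if that iteration converges weakly to a point of $\Omega$ for all data as in Theorem 3.1, all $x_1\in C$ and all $r_n\ge r$.

**Corollary 4.1.** *A pair is admissible for (1.3) if and only if (C1) holds. A pair satisfying (C3) is admissible for (1.2) if and only if (C1) and (C2) hold.*

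*Proof.* Combine Theorems 3.1, 3.2 and 3.4. $\square$

**Corollary 4.2.** *Let $0<a\le\lambda_n\le b$. The pair is admissible for (1.3) if and only if $\sum(1-\alpha_n)=\infty$. It is admissible for (1.2) if and only if $\sum(1-\alpha_n)=\infty$ and (C2) holds. In particular, it is admissible for (1.2) whenever*
$$\sum\alpha_n=\sum(1-\alpha_n)=\infty,\qquad\limsup_{n\to\infty}(\alpha_{n+1}-\alpha_n)<1.$$

*Proof.* Here (C3) holds, and (C1) reduces to $\sum(1-\alpha_n)=\infty$. For the last assertion, take $L=1$ in (C2). $\square$

For example, with such step sizes, the weights $1/n$, $1-1/n$ and $0,1,0,1,\dots$ are all admissible for (1.2). The last sequence has $\sum\alpha_n(1-\alpha_n)=0$. On the other hand, let $\alpha_n=1$ for $n=4^j$, $\alpha_n=1/2$ for $n=2\cdot4^j$, and $\alpha_n=0$ otherwise. Then $\sum\alpha_n(1-\alpha_n)=\infty$, but these weights are not admissible for (1.2).

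**Corollary 4.3.** *Let $0<c\le\alpha_n\le d<1$. For either iteration, the pair is admissible if and only if $\sum\lambda_n=\infty$ and, for some $M>0$,*
$$\sum_{n\in J}\lambda_n\le M\Big(1+\sum_{n\in J}\lambda_n^2\Big)\quad\text{for every interval }J.$$

*Proof.* Conditions (C2) and (C3) hold, and (C1) takes the stated form. $\square$

With such weights, the step sizes $\lambda_n=b$ for $n$ a power of $2$ and $\lambda_n=b/n$ otherwise are admissible, although they tend to zero outside a set of density zero. No sequence with $\lambda_n\to0$ is admissible, however slowly it decreases.

**Corollary 4.4.** *Let $f$ satisfy (A1)–(A4), and let $S:C\to C$ be nonspreading with $F(S)\cap EP(f)\ne\emptyset$. Let $x_1\in C$, $r_n\ge r>0$, $\alpha_n\in[0,1]$ and $\sum(1-\alpha_n)=\infty$. Then the sequence*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_{r_n}x_n$$
*converges weakly to a point of $F(S)\cap EP(f)$. If (C2) also holds, the same is true of*
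$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)T_{r_n}x_n.$$

*Proof.* Take $A=0$ and $\lambda_n=b$ in Theorems 3.2 and 3.1. $\square$

## References

[1] J.S. Bae, *Fixed point theorems of generalized nonexpansive maps*, J. Korean Math. Soc., 21 (1984), 233–248.

[2] H.H. Bauschke, J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), 367–426.

[3] H.H. Bauschke, T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[4] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, 63 (1994), 123–145.

[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[6] H. Brézis, P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), 329–345.

[7] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., 6 (2005), 117–136.

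[8] S. Dhompongsa, W. Takahashi, H. Yingtaweesittikul, *Weak convergence theorems for equilibrium problems with nonlinear operators in Hilbert spaces*, Fixed Point Theory, 12 (2011).

[9] J.M. Dye, S. Reich, *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., 18 (1992), 199–207.

[10] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., 22 (1975), 81–86.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), 35–61.

[12] S. Iemoto, W. Takahashi, *Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space*, Nonlinear Anal., 71 (2009), e2082–e2089.

[13] C. Jaiboon, P. Kumam, U.W. Humphries, *Weak convergence theorem by an extragradient method for variational inequality, equilibrium and fixed point problems*, Bull. Malays. Math. Sci. Soc., 32 (2009), 173–185.

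[14] P. Kocourek, W. Takahashi, J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math., 14 (2010), 2497–2511.

[15] F. Kohsaka, W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math. (Basel), 91 (2008), 166–177.

[16] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, 12 (1976), 747–756.

[17] H. Liu, J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl., 77 (2020), 491–508.

[18] N. Nadezhkina, W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., 128 (2006), 191–201.

[19] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), 591–597.

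[20] J. Peypouquet, S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, arXiv:0905.1270.

[21] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., 67 (1979), 274–276.

[22] A. Tada, W. Takahashi, *Weak and strong convergence theorems for a nonexpansive mapping and an equilibrium problem*, J. Optim. Theory Appl., 133 (2007), 359–370.

[23] W. Takahashi, M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., 118 (2003), 417–428.

[24] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., 176 (2018), 399–409.

[25] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454.
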